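# ARBITRARY-START COMPLEMENTARY PIVOTING FOR A MATRIX CLASS CONTAINING EAVES'S CLASS L AND ALL COLUMN SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ such that

$$s=Mz+q,\tag{1.1}$$

$$0\le z\perp s\ge 0,\tag{1.2}$$

where $\perp$ denotes orthogonality. The problem is *feasible* if (1.1) and the two inequalities can be met. The matrices for which every feasible problem has a solution form the class $Q_0$.

Lemke (1965) chooses a covering vector $d>0$ and follows a path of solutions of

$$0\le z\perp Mz+q+td\ge0,\qquad t\ge0,\tag{1.3}$$

beginning with $z=0$ and $t$ large. The path either reaches $t=0$ or ends on a *secondary ray*, by which we mean a half-line of solutions on which $t>0$ and $z$ is not constant.

Talman and Van der Heyden (1981) generalized this method so that it can start at any $z^0\ge0$, and proved two convergence theorems. Their algorithm finds a solution if LCP$(0,M)$ and LCP$(d,M)$ have only the zero solution. If $M$ is copositive plus, it finds a solution or proves infeasibility. Jones (1983) widened the class of problems on which it works. Kremers and Talman (1994) gave another arbitrary-start method, which converges under the same conditions as Lemke's.

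Such conditions were obtained by Eaves (1971), Garcia (1973), Todd (1976), Doverspike (1982), and Aganagić and Cottle (1987) [see Adler and Verma (2011, 2013) for unified treatments]. The matrix classes of these five papers all lie in $Q_0$, because a terminal ray is either excluded or shown to imply infeasibility.

This leaves out a natural class. Following Cottle, Pang and Venkateswaran (1989), $M$ is *column sufficient* if $v_i(Mv)_i\le0$ for all $i$ implies $v_i(Mv)_i=0$ for all $i$. Such a matrix need not be in $Q_0$, although this inclusion is stated in passing by Adler and Verma (2013): take both rows equal to $(0,1)$ and $q=(-1,1)$. Kojima, Megiddo, Noma and Yoshise (1991) treat column sufficient matrices by placing large upper bounds on $z$. For the matrices of the first Talman–Van der Heyden theorem, however, such bounds can create false solutions.

This paper extends the Talman–Van der Heyden algorithm so that it continues where the original leaves along an unbounded line. The extension has two parameters, $b$ and $\rho$. We give two conditions on $M$ and $d$ under which, for $b$ and $\rho$ large enough, it finds a solution from every starting point whenever a solution exists. The conditions hold for the matrices of both Talman–Van der Heyden theorems, for the five classes just cited (with $d>0$), and for all column sufficient matrices. They also hold for matrices which are neither column sufficient nor in $Q_0$.

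We then determine exactly the matrices for which a secondary ray of (1.3) always means that the LCP has no solution, and we do the same for the new algorithm. The first class is contained in the second. The gain cannot be recovered by tuning $d$: we exhibit one column sufficient matrix such that, for every $d>0$, Lemke's algorithm fails on some solvable problem.

Section 2 describes the lines followed by the algorithm. Section 3 contains the convergence theorem and the comparisons. Section 4 explains how to choose $b$ and $\rho$, and Section 5 discusses the limits of the results.

## 2. Lines and Positions of the Extended Algorithm

Let $N=\{1,\dots,n\}$. We write $e$ for a vector of ones, $e^S$ for the indicator vector of $S\subseteq N$, and $\operatorname{supp}x$ for the support of $x$.

Fix a starting point $z^0\ge0$ and a partition $I_1,\dots,I_k$ of its support, with $k=0$ if $z^0=0$. Let $E$ be the $k\times n$ matrix whose $h$th row is the indicator of $I_h$. Let $Z$ be the $n\times k$ matrix whose $h$th column equals $z^0$ on $I_h$ and zero elsewhere, so that $Ze=z^0$. Fix positive weights $d\in R^n$ and $c\in R^k$, jointly scaled so that $c\le e$, and numbers $b>0$ and $\rho>1$.

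The algorithm visits points

$$z=z^0+y-Z\eta+\omega,\qquad s=Mz+q.\tag{2.1}$$

Here $y$ raises individual coordinates, by at most $b$, and $\eta$ shrinks blocks of $z^0$ toward zero. The vector $\omega$ carries any increase beyond $b$. With $t\ge0$ and multipliers $\mu,\nu$ for the upper bounds, we require

$$
\begin{aligned}
&\text{a.}&0\le y&\perp s+td+\mu\ge0,\\
&\text{b.}&0\le \eta&\perp -Es+tc+\nu-(e^T\omega)e\ge0,\\
&\text{c.}&0\le \omega&\perp s+\rho td\ge0,\\
&\text{d.}&0\le \mu&\perp be-y\ge0,\\
&\text{e.}&0\le \nu&\perp e-\eta\ge0.
\end{aligned}\tag{2.2}
$$

While $y<be$ and $t>0$, we have $\mu=0$, and then (a) and (c) give $\omega=0$. What remains are the conditions of Talman and Van der Heyden, with $t$ in the role of their $t_0$. Their jumps in $t_0$ appear here as segments on which $z$ is constant. Barring ties, the two algorithms therefore generate the same points until some $y_i$ reaches $b$. For $z^0=0$ these are the points of Lemke's algorithm.

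Two features come into play after that. First, a coordinate can pass its bound only when its infeasibility is $\rho$ times the usual level. On an unbounded line this gives extra weight to the coordinates that tend to infinity. Second, the term $e^T\omega$ in (b) removes the starting point from (2.1) on such a line when $t$ is constant. Letting the influence of the starting point vanish far away is also an idea behind the method of Kremers and Talman.

**Lemma 2.1.** *If (2.2) holds with $t=0$, then $z$ solves LCP$(q,M)$.*

*Proof.* We have $z\ge0$ because $\eta\le e$, and $s\ge0$ by (c). Let $z_i>0$. If $\omega_i>0$, then $s_i=0$ by (c). If $y_i>0$, then $s_i+\mu_i=0$, so $s_i=0$. Otherwise $i\in I_h$ for some $h$ with $\eta_h<1$. Then $\nu_h=0$, and (b) gives $(Es)_h\le0$, so again $s_i=0$. ∎

With $\xi=(y,\eta,\omega,\mu,\nu)$, system (2.2) has the form

$$w=G\xi+r+tf,\qquad 0\le\xi\perp w\ge0,\qquad t\ge0,\tag{2.3}$$

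of order $m=3n+2k$. Here $f=(d,c,\rho d,0,0)$, and $r+tf>0$ for large $t$. We resolve degeneracy lexicographically, by adding $(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ to $r$ for small $\varepsilon>0$. The perturbed vector is not a combination of fewer than $m$ columns of $(I,G,f)$.

**Definition 2.1.** For $J\subseteq\{1,\dots,m\}$, consider the solutions of the perturbed system with $w_j=0$ for $j\in J$ and $\xi_j=0$ for $j\notin J$. If this set is nonempty, it is called the *line* $J$. Its endpoints are called *positions*.

The next lemma is Lemke's path argument together with the orientation rule of Eaves and Scarf (1976) and Todd (1976). We include the short proof.

**Lemma 2.2.** *The line $J=\emptyset$ begins a finite path of lines which ends at $t=0$ or runs to infinity. As the path traverses a line $J$, the rate of change of $t$ has the sign of $-\det G_{JJ}$, where the empty determinant is $1$.*

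*Proof.* Put $\zeta=\xi-w$. Let $A_J$ have the $j$th column of $G$ for $j\in J$ and that of $I$ otherwise, so that $\det A_J=\det G_{JJ}$. On line $J$ we have $A_J\zeta+tf+r=0$, with $r$ perturbed.

By nondegeneracy $(A_J,f)$ has rank $m$. Moreover, if one of the $m+1$ variables vanishes, the others are nonzero and their columns form a basis. The line is thus a proper segment or a half-line. Orient it by the nonzero kernel vector

$$(\operatorname{adj}(A_J)f,\ -\det A_J).$$

At a position with $t>0$ exactly one $\zeta_j$ vanishes, and exactly two lines meet, one with $j\in J$ and one with $j\notin J$. The $j$th coordinate of $\operatorname{adj}(A_J)f$ is the determinant of $A_J$ with column $j$ replaced by $f$. It is nonzero and is the same for both lines. Hence one line enters the position and the other leaves it.

The line $J=\emptyset$ comes in from $t=+\infty$ and has no predecessor. The path beginning there cannot repeat a line, and the number of lines is finite. ∎

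The algorithm follows this path by complementary pivoting. At each position, setting $\varepsilon=0$ gives a solution of (2.2). The algorithm stops as soon as this solution has $t=0$. Otherwise it ends on an unbounded line, on which $t>0$ even for $\varepsilon=0$.

**Lemma 2.3.** *Suppose the algorithm ends on an unbounded line, along which $t$ grows at rate $\bar t\ge0$. Then $y$ and $\eta$ are constant on it, and $\omega$ and $z$ move in a direction $x\ne0$ which solves LCP$(\rho\bar td,M)$.*

*Proof.* All variables are nondecreasing along the line, and $y,\eta$ are bounded, hence constant. By (c), the direction $x$ of $\omega$ solves LCP$(\rho\bar td,M)$.

Suppose $x=0$, so that $s$ is constant. If $\mu_i$ increased, (a) would put $y_i$ at zero and (d) would put it at its upper bound. So $\mu$ is constant, and likewise $\nu$. Hence $\bar t>0$. Now (a)–(c) give $y=0$, $\eta=0$, $\omega=0$, and then (d)–(e) give $\mu=0$, $\nu=0$. The line is therefore $J=\emptyset$. But that line is traversed with $t$ decreasing, a contradiction. ∎

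## 3. Convergence Results

**Definition 3.1.** A *critical pair* $(x,S)$ consists of a nonzero solution $x$ of LCP$(0,M)$ and a set $S$ with $\operatorname{supp}x\subseteq S\subseteq\{i:(Mx)_i=0\}$. We write $U(S)$ for the cone of vectors $u$ such that

$$u_i\ge0,\ (M^Tu)_i\ge0\quad(i\in S),\qquad u_i\le0,\ (M^Tu)_i\le0\quad(i\notin S).$$

Our conditions are the following.

**(C1)** If $x$ is a nonzero solution of LCP$(d,M)$ and $\operatorname{supp}x\subseteq H\subseteq\{i:(Mx+d)_i=0\}$, then $\det M_{HH}>0$.

**(C2)** For each critical pair $(x,S)$ there is a $u\in U(S)$ with $x^Tu>0$ or $d^Tu>0$.

Condition (C1) is due to Todd (1976). The new condition is (C2). Its vectors $u$ may have coordinates of both signs, so they need not be certificates of infeasibility. We also use two stronger forms, the first of which is Garcia's.

**(C1′)** LCP$(d,M)$ has only the zero solution.

**(C2′)** For each critical pair $(x,S)$ there is a $u\in U(S)$ with $d^Tu>0$.

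**Lemma 3.1.** *For $S\subseteq N$ and $g\in R^n$, exactly one of the following holds: some $u\in U(S)$ has $g^Tu>0$, or some $v$ satisfies*

$$v_i\ge0\ge(Mv+g)_i\quad(i\in S),\qquad v_i\le0\le(Mv+g)_i\quad(i\notin S).\tag{3.1}$$

*Proof.* Let $\Sigma$ be diagonal with entries $1$ on $S$ and $-1$ elsewhere. With $v=\Sigma v'$, system (3.1) reads $v'\ge0$, $\Sigma M\Sigma v'\le-\Sigma g$. By Farkas's lemma it is inconsistent exactly when some $u'\ge0$ has $\Sigma M^T\Sigma u'\ge0$ and $g^T\Sigma u'>0$. Put $u=\Sigma u'$. ∎

**Theorem 3.1.** *Let $M$ and $d>0$ satisfy (C1) and (C2). There is a $\rho_0>1$, depending only on $M$ and $d$, such that the following holds for all $\rho\ge\rho_0$, $b>0$, $q$, $z^0\ge0$, partitions, and weights $0<c\le e$. Either the algorithm finds a solution of LCP$(q,M)$, or it ends on an unbounded line with $t$ constant and LCP$(q,M)$ has no solution with $z\le be$.*

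*In particular, if LCP$(q,M)$ is solvable and $b$ is large enough, depending only on $q$ and $M$, the algorithm finds a solution from every starting point.*

*Proof.* We first choose $\rho_0$. Given a critical pair $(x,S)$, let $\alpha=\operatorname{supp}x$ and define

$$g_i=\rho d_i\quad(i\in\alpha),\qquad g_i=d_i\quad(i\notin\alpha).\tag{3.2}$$

For $u\in U(S)$ we have

$$g^Tu=d^Tu+(\rho-1)\sum_{i\in\alpha}d_iu_i.\tag{3.3}$$

The sum is nonnegative, and it is positive exactly when $x^Tu>0$. There are finitely many pairs $(\alpha,S)$. So by (C2), for all large $\rho$,

$$\text{each critical pair has a }u\in U(S)\text{ with }g^Tu>0.\tag{3.4}$$

By (C1), a solution of LCP$(d,M)$ is determined by its support, so there are finitely many. Hence, for all large $\rho$, every such solution $x$ satisfies

$$(Mx)_i\ne-d_i/\rho,\qquad \sum_{j\in I}(Mx)_j+e^Tx\ne\gamma/\rho\tag{3.5}$$

for all $i\in N$, $I\subseteq N$ and $0<\gamma\le1$. Take $\rho_0>1$ such that (3.4) and (3.5) hold for $\rho\ge\rho_0$.

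Suppose the algorithm ends on an unbounded line $J$, and let $x$ and $\bar t$ be as in Lemma 2.3.

We claim that $\bar t=0$. Otherwise scale the direction so that $\rho\bar t=1$. Then $x$ is a nonzero solution of LCP$(d,M)$. Identify $J$ with the corresponding set of coordinates of $\xi$. If $\mu_i\in J$, then $y_i$ is at its upper bound, so $y_i\in J$. If $y_i\in J$ and $\mu_i\notin J$, equality in (2.2a) along the line gives $(Mx)_i+d_i/\rho=0$, contrary to (3.5). Thus $y_i\in J$ if and only if $\mu_i\in J$. In the same way, (2.2b), (2.2e) and (3.5) show that $\eta_h\in J$ if and only if $\nu_h\in J$.

Let $H=\{i:\omega_i\in J\}$. Grouping the variables as $(y,\eta)$, $\omega$, $(\mu,\nu)$, we obtain

$$G_{JJ}=\begin{bmatrix}*&*&I\\ *&M_{HH}&0\\-I&0&0\end{bmatrix}.$$

The identity blocks eliminate the starred ones, so $\det G_{JJ}=\det M_{HH}$. By (2.2c), $\operatorname{supp}x\subseteq H\subseteq\{i:(Mx+d)_i=0\}$, so this determinant is positive by (C1). Lemma 2.2 then says that $t$ decreases along the line. This contradiction proves the claim.

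Now set $\varepsilon=0$. We have a half-line of solutions of (2.2) on which $t>0$ is constant, and $x$ solves LCP$(0,M)$. Let $\alpha=\operatorname{supp}x$ and let $g$ be given by (3.2). Along the half-line $Es$ is nondecreasing and $e^T\omega\to\infty$. Far enough out, (2.2b) therefore forces $\nu>0$, so $\eta=e$ and $z=y+\omega$. At such points (2.2a), (2.2c) and (2.2d) give

$$
\begin{aligned}
s_i&=-\rho td_i&&\text{if } i\in\alpha,\\
s_i&\le-td_i&&\text{if } z_i>0,\\
s_i&\ge-td_i&&\text{if } z_i<b.
\end{aligned}\tag{3.6}
$$

Suppose that $z^*\le be$ solves the LCP, with $s^*=Mz^*+q$. Put

$$v=(z-z^*)/t,\qquad p=Mv+g=(s-s^*)/t+g.$$

Go far enough along the half-line that $v_i>0$ for $i\in\alpha$, and $p_i>0$ whenever $(Mx)_i>0$.

If $v_i>0$, then $z_i>0$, and the first two relations of (3.6) give $p_i\le0$. If $v_i<0$, then $s_i^*=0$ and $z_i<b$, and the third gives $p_i\ge0$. Let

$$S=\{i:v_i\ge0,\ p_i\le0\}.$$

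This set contains $\alpha$ and contains no index with $(Mx)_i>0$, so $(x,S)$ is a critical pair. The two implications just proved show that $v$ satisfies (3.1). By Lemma 3.1, this contradicts (3.4). ∎

If LCP$(0,M)$ has only the zero solution, (C2) is vacuous and Lemma 2.3 excludes the second outcome. The algorithm then always finds a solution under (C1) alone.

We turn to other cases. A matrix is *semimonotone* if (C1′) holds for every $d>0$. Copositive matrices, column sufficient matrices and $P_0$-matrices (those with nonnegative principal minors) are semimonotone [see Cottle, Pang and Stone (1992)]. For all of these, only (C2) needs checking. Let $F=\{s-Mz:s,z\ge0\}$ be the cone of feasible right-hand sides.

**Theorem 3.2.** *Condition (C2) holds for every $d>0$ in each of the following cases.*

a. *For every critical pair $(x,S)$, the cone generated by the columns of $-M$ in $S$ and the columns of $I$ outside $S$ lies in the boundary of $F$.*

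b. *For every nonzero solution $x$ of LCP$(0,M)$ there is a $u\ne0$ with $0\le u\le x$ and $0\le-M^Tu\le Mx$.*

c. *$M\in P_0\cap Q_0$.*

d. *$M$ is column sufficient.*

e. *$M=\begin{bmatrix}M_1&C\\0&P\end{bmatrix}$, where $M_1$ satisfies (b), $P$ has positive principal minors, and $C$ is arbitrary.*

Case (a) is the boundary condition of Doverspike. Case (b) includes copositive plus matrices, with $u=x$. Combined with semimonotonicity, (C1′) or (C1), it defines Eaves's class $L$, Garcia's class and Todd's class, respectively. Case (c) is the class of Aganagić and Cottle. We show that it implies (a). For cones of dimension $n-1$, this also follows from Miri and Effati (2027, Theorem 3.3).

*Proof.* (a) The point $e^{N-S}-Me^S$ belongs to the cone in question. It lies on the boundary of $F$ exactly when $F$ has a supporting hyperplane there, that is, when some $u\ne0$ satisfies

$$u\ge0,\quad M^Tu\le0,\quad u_i=0\ \ (i\notin S),\quad (M^Tu)_i=0\ \ (i\in S).\tag{3.7}$$

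The whole cone then lies in that hyperplane. So (a) says that every critical pair has a nonzero solution of (3.7). Such a solution belongs to $U(S)$ and has $d^Tu>0$.

(b) The given $u$ satisfies (3.7) for every critical pair $(x,S)$.

(c) Fix $x$, and suppose that $S$ is a minimal set for which $(x,S)$ is critical and (3.7) has no nonzero solution. Then $e^{N-S}-Me^S$ is interior to $F$. For small $\delta>0$, the vector

$$q=e^{N-S}-Me^S-\delta e^S$$

is therefore feasible, and LCP$(q,M)$ has a solution $z^*$. Let $s^*=Mz^*+q$.

Take $j\in S-\operatorname{supp}x$. By minimality, (3.7) has a nonzero solution $u$ for the set $S-\{j\}$. We have $(M^Tu)_j<0$, since otherwise $u$ would serve for $S$. Now

$$0\le u^Ts^*=(M^Tu)^T(z^*-e^S)-\delta u^Te^S<(M^Tu)_j(z_j^*-1).$$

Hence $z_j^*<1$.

It follows that, for large $\lambda$, the vector $v=e^S+\lambda x-z^*$ is positive on $S$ and equals $-z^*$ elsewhere. Also

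$$Mv=e^{N-S}+\lambda Mx-s^*-\delta e^S.$$

This is negative on $S$, and positive at each $i\notin S$ with $z_i^*>0$. Thus $v\neq0$, and $v_i(Mv)_i<0$ whenever $v_i\ne0$. A $P_0$-matrix admits no such vector [Fiedler and Pták (1966)].

(d) Suppose that, for a critical pair $(x,S)$, no $u\in U(S)$ has $x^Tu>0$. Lemma 3.1 gives a solution $v$ of (3.1) with $g=x$. The vector $v'=v+x$ solves the same system. Hence $v'_i(Mv')_i\le0$ for all $i$, with strict inequality on $\operatorname{supp}x$. This contradicts column sufficiency.

(e) In a critical pair, $x=(x^1,0)$, where $x^1$ is a nonzero solution of LCP$(0,M_1)$. Take $u^1$ from (b). On the second block, let $\Sigma$ be diagonal with entries $1$ in $S$ and $-1$ outside $S$. Since $\Sigma P^T\Sigma$ has positive principal minors, there is an $a>0$ with $\Sigma P^T\Sigma a>0$ [Cottle, Pang and Stone (1992), Section 3.3]. For large $\lambda$, the vector $u=(u^1,\lambda\Sigma a)$ lies in $U(S)$, and $x^Tu>0$. ∎

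In cases (a)–(c), a terminal line with $t$ constant proves infeasibility. Take a distant point on it and let $S=\operatorname{supp}z$. By (3.6), $(x,S)$ is critical, and a nonzero solution of (3.7) gives $u^Tq=u^Ts<0$. Both conclusions of Talman and Van der Heyden are thus retained.

As an example outside the earlier classes, take $d=e$ and

$$M=\begin{bmatrix}0&2&0\\0&1&2\\1&2&1\end{bmatrix}.$$

This matrix is not in $P_0$, hence not column sufficient. It is not in $Q_0$, as $q=(-1,1,1)$ shows. Being nonnegative, it satisfies (C1′). Up to scaling, its critical pairs have $x=(1,0,0)$ and $S=\{1\}$ or $\{1,2\}$. Condition (C2) holds with $u=(1,-2,0)$ and $u=(1,0,0)$, respectively.

For $q=(-3,-2,0)$ and $z^0=0$, the original algorithm increases $z_1$ forever at $t=3$. With $b>2$ and $\rho\ge2$, the extension raises $z_1$ to $b$ and lowers $t$ to $2$. It then follows $z_2=2-t$ down to $t=1$, where $z_1$ returns to zero. It continues to $t=0$ and the solution $z=(0,2,0)$.

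The next theorem shows how far arguments that exclude all secondary rays can go, for Lemke's system and for ours. Secondary rays of (2.2) are defined as for (1.3).

**Theorem 3.3.** *Fix $M$ and $d>0$.*

a. *Conditions (C1′) and (C2′) hold if and only if (1.3) has no secondary ray for any $q$ for which LCP$(q,M)$ is solvable.*

b. *Fix also $z^0$, the partition and $c$. Conditions (C1′) and (C2) hold if and only if there is a $\rho>1$ such that (2.2) has no secondary ray for any $q$ and $b$ for which LCP$(q,M)$ has a solution with $z\le be$.*

*Proof.* On a secondary ray of either system, the direction of $z$ is a nonzero solution of LCP$(\rho\bar td,M)$, where $\rho=1$ for (1.3). Under (C1′), $t$ is therefore constant. The constant-$t$ part of the proof of Theorem 3.1 applies to any such ray, so the conditions in (b) are sufficient. For (1.3), relations (3.6) hold with $\rho=1$ and $b=\infty$, and (3.4) becomes (C2′). So the conditions in (a) are sufficient too.

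Suppose next that (C1′) fails, and let $x\ne0$ solve LCP$(d,M)$. For $q=0$, the points $z=\lambda x$, $t=\lambda$, $\lambda\ge1$, form a secondary ray of (1.3).

For (2.2), fix any $\rho>1$ and $b>0$. Choose $\gamma$ so that $\gamma d\ge M\hat z$ for all $\hat z=z^0+y-Z\eta$ with $0\le y\le be$ and $0\le\eta\le e$. For large $\lambda$, put

$$\omega=\lambda x,\qquad t=(\lambda-\gamma)/\rho,\qquad s=\lambda Mx+\gamma d.$$

Then (2.2c) holds. Each coordinate of $s+td$ and of $-Es+tc-(e^T\omega)e$ is affine in $\lambda$. If it is eventually negative, put the corresponding $y_i$ or $\eta_h$ at its upper bound and let the multiplier cancel that coordinate. Otherwise set both the variable and its multiplier to zero. This fixes $\hat z$ and gives a secondary ray for $q=\gamma d-M\hat z$. Since $q\ge0$, the LCP has the solution zero.

Finally, suppose that (C2′) fails at $(x,S)$ and $\rho=1$, or that (C2) fails at $(x,S)$ and $\rho>1$ is arbitrary. Define $g$ by (3.2). By (3.3), $g^Tu\le0$ on $U(S)$, so (3.1) has a solution $v$. Write $v=v^+-v^-$ and $Mv+g=p^+-p^-$ for the decompositions into positive and negative parts, and set

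$$q=p^--Mv^-.$$

Since $v^-$ vanishes on $S$ and $p^-$ vanishes outside $S$, the vector $v^-$ solves LCP$(q,M)$. For $\lambda\ge0$, the point $z=v^++\lambda x$ satisfies

$$0\le z\perp Mz+q+g=p^++\lambda Mx\ge0.$$

For $\rho=1$ this is a secondary ray of (1.3) with $t=1$.

For $\rho>1$, take $b>\max_i|v_i|$, $t=1$ and $\eta=e$. On $\operatorname{supp}x$ put $y_i=b$, $\omega_i=z_i-b$ and $\mu_i=(\rho-1)d_i$. Elsewhere put $y_i=z_i$ and $\omega_i=\mu_i=0$. Let $\nu=Es-c+(e^T\omega)e$. For large $\lambda$ all of (2.2) holds, so we have a secondary ray although $v^-\le be$ is a solution. ∎

The difference between (C2) and (C2′) affects the path that is actually followed, whatever the covering vector.

**Theorem 3.4.** *There is a column sufficient matrix $M$ of order $9$ with the following property. For every $d>0$ there is a solvable problem LCP$(q,M)$ on which Lemke's algorithm with covering vector $d$ finds no solution, however ties are broken.*

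*Proof.* Index the coordinates by pairs $(j,i)$, with $j$ taken modulo $3$ and $i\in\{1,2,3\}$. Let $\sigma=(1,1,-1)$ and $\kappa=(0,6,3)$, and define $M$ by

$$(Mv)_{ji}=\sigma_i(a_j+\kappa_ia_{j-1}),\qquad\text{where } a_j=v_{j1}+v_{j2}-v_{j3}.$$

Suppose all products $v_{ji}(Mv)_{ji}$ are nonpositive. If $a_j\ne0$ and $a_ja_{j-1}\ge0$, then $\sigma_iv_{ji}a_j\le0$ for each $i$, and summing gives the contradiction $a_j^2\le0$. So $a_j\ne0$ implies $a_ja_{j-1}<0$. Signs cannot alternate around a cycle of length three. Hence all $a_j$ vanish and $Mv=0$, which proves column sufficiency.

Let $d>0$. After scaling and a cyclic shift, we may assume that its largest coordinate is $d_{0l}=1$. Put $h=2$ if $\sigma_l=1$ and $h=1$ otherwise, and let $\alpha=\{(1,h),(1,3)\}$. The unit vector $z^*$ at $(0,l)$ satisfies

$$(Mz^*)_{0l}=1,\qquad (Mz^*)_{1h}+(Mz^*)_{13}=(\kappa_h-3)\sigma_l=3.$$

Let $q$ equal $-Mz^*$ at these three indices and a large constant at the other six. Then $z^*$ solves LCP$(q,M)$.

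The vector $p=q+d$ has $p_{0l}=0$ and $p_{1h}+p_{13}\le-1$. Choose $z\ge0$, supported in $\alpha$, with

$$z_{1h}-z_{13}=(p_{13}-p_{1h})/2.$$

Then $s=Mz+p$ is negative on $\alpha$ and zero at $(0,l)$. It is nonnegative elsewhere if the constant is large enough. Raising both coordinates of $z$ in $\alpha$ by the same amount does not change $s$.

If $\hat z$ solved LCP$(p,M)$, we could thus assume $z>\hat z$ on $\alpha$. For $v=z-\hat z$, the coordinatewise product of $v$ and $Mv$ would be negative on $\alpha$. Elsewhere it would equal that of $-\hat z$ and $s$, which is nonpositive. This contradicts column sufficiency.

So (1.3) has no solution with $t=1$. Lemke's path is continuous and comes from large $t$, so it cannot reach $t=0$. ∎

## 4. Implementation

Each step is a lexicographic pivot in (2.3), and the Talman–Van der Heyden steps can be used until a bound $b$ is first met. Conditions (2.2d) and (2.2e) are simple upper bounds. Subtracting the equations of (a) from those of (c), and adding $E$ times the equations of (a) to those of (b), leaves only $n$ equations that involve $M$.

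It remains to choose $b$ and $\rho$. Suppose first that $M$, $q$ and $d$ have integer entries of absolute value at most $\Lambda$, and let $\Delta=n!\,\Lambda^n$. Under (C1) and (C2), the values

$$b=\Delta,\qquad \rho=\Lambda\Delta+2\tag{4.1}$$

suffice for every starting point. There are three things to check.

1. A solvable LCP has a basic solution, whose coordinates are at most $\Delta$ by Cramer's rule.

2. The cone $U(S)$ is pointed and has integer generators with entries at most $(n-1)!\,\Lambda^{n-1}$ in absolute value. One of these generators meets (C2). Either $d^Tu>0$, or $d^Tu\ge-\Delta$ and the sum in (3.3) is at least $1$. In both cases $g^Tu>0$, which gives (3.4).

3. By Cramer's rule, each left-hand side in (3.5) is zero or has absolute value at least $1/\Delta$. The right-hand sides are nonzero and smaller than $1/\Delta$ in absolute value.

The numbers in (4.1) have polynomially many digits.

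For real data no numerical choice is needed. Put $b=\rho=\theta$ and treat $\theta$ as a symbol. Every pivoting decision is determined by signs of $m\times m$ minors of $(I,G,f,r)$. Only the columns $f$ and $r$ depend on $\theta$, and they do so affinely. Each minor is therefore a polynomial of degree at most two in $\theta$. Using the signs of the leading coefficients reproduces the run for all sufficiently large $\theta$. Under (C1) and (C2), this version finds a solution if and only if one exists.

## 5. Concluding Remarks

Theorem 3.1 concerns the extended algorithm, and its conclusion is false for the original one even within $P_0\cap Q_0$. Let $M$ have rows $(1,0)$ and $(-2,0)$, and take $q=(1,1)$, $z^0=(3,1)$ and unit weights. Then $s=(4,-5)$ at the start. With either partition, the original algorithm increases $z_2$ forever, although $z=0$ is a solution.

The familiar condition on $q$ for copositive matrices also carries over, without (C2). If $M$ is copositive, a terminal line has $t$ constant, and (3.6) gives $x^Ts<0$ and $z^TMx=0$. Since $x$ minimizes the quadratic form of $M$ on the nonnegative orthant, $(M+M^T)x\ge0$. Hence $x^TMz\ge0$ and $q^Tx<0$. The algorithm therefore finds a solution from every start if $q^Tx\ge0$ for all solutions $x$ of LCP$(0,M)$.

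For general $q$, some condition beyond (C1) is needed. All $P_0$-matrices satisfy (C1′), and deciding solvability for them is NP-complete [Kojima, Megiddo, Noma and Yoshise (1991)]. Unless NP = coNP, terminal lines of polynomial size cannot certify unsolvability for that whole class.

Finally, Theorem 3.3 is exact for statements about all secondary rays. A particular path may avoid the rays that exist. Results for Lemke's algorithm which depend on starting at the origin, such as those for $Z$-matrices, are inherited for $z^0=0$ but are not claimed for other starting points. Nor do we claim a polynomial bound on the number of pivots.

## REFERENCES

Adler, I. and S. Verma (2011), "The linear complementarity problem, Lemke algorithm, perturbation, and the complexity class PPAD," manuscript, Department of IEOR, University of California, Berkeley.

Adler, I. and S. Verma (2013), "A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games," arXiv:1302.0067.

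Aganagić, M. and R. W. Cottle (1987), "A constructive characterization of $Q_0$-matrices with nonnegative principal minors," *Mathematical Programming*, 37, pp. 223–231.

Cottle, R. W., J.-S. Pang and R. E. Stone (1992), *The Linear Complementarity Problem*, Academic Press.

Cottle, R. W., J.-S. Pang and V. Venkateswaran (1989), "Sufficient matrices and the linear complementarity problem," *Linear Algebra and its Applications*, 114/115, pp. 231–249.

Doverspike, R. D. (1982), "Some perturbation results for the linear complementarity problem," *Mathematical Programming*, 23, pp. 181–192.

Eaves, B. C. (1971), "The linear complementarity problem," *Management Science*, 17, pp. 612–634.

Eaves, B. C. and H. Scarf (1976), "The solution of systems of piecewise linear equations," *Mathematics of Operations Research*, 1, pp. 1–27.

Fiedler, M. and V. Pták (1966), "Some generalizations of positive definiteness and monotonicity," *Numerische Mathematik*, 9, pp. 163–172.

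Garcia, C. B. (1973), "Some classes of matrices in linear complementarity theory," *Mathematical Programming*, 5, pp. 299–310.

Jones, P. C. (1983), "A note on the Talman, Van der Heyden linear complementarity algorithm," *Mathematical Programming*, 25, pp. 122–124.

Kojima, M., N. Megiddo, T. Noma and A. Yoshise (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer.

Kremers, J. A. W. M. and A. J. J. Talman (1994), "A new pivoting algorithm for the linear complementarity problem allowing for an arbitrary starting point," *Mathematical Programming*, 63, pp. 235–252.

Lemke, C. E. (1965), "Bimatrix equilibrium points and mathematical programming," *Management Science*, 11, pp. 681–689.

Miri, S. M. and S. Effati (2027), "A proof of Stone's conjecture on fully semimonotone matrices," arXiv:2612.48030.

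Talman, A. J. J. and L. Van der Heyden (1981), "Algorithms for the linear complementarity problem which allow an arbitrary starting point," Cowles Foundation Discussion Paper No. 600, Yale University.

Todd, M. J. (1976), "Orientation in complementary pivot algorithms," *Mathematics of Operations Research*, 1, pp. 54–66.
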